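\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{Entropy Estimation under Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $k$ symbols that drifts at speed $\Delta$ can be estimated consistently if and only if $\Delta=o(1/k)$. We determine how far this condition can be relaxed when only the current entropy is needed. The answer separates two definitions of drift that give the same rate for density estimation. If consecutive distributions are within total variation distance $\Delta$, the condition becomes $\Delta=o((\log k)/k)$. If the distribution $s$ steps in the past is only known to be within $s\Delta$ of the current one, it becomes $\Delta=o((\log\log k)^2/k)$. Both conditions are necessary and sufficient, and both follow from matching bounds on the minimax risk. In contrast, no function of the histogram of a fixed window improves on $1/k$.
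\end{abstract}

\section{Introduction}

Entropy is a basic summary of a discrete distribution, and it is easier to estimate than the distribution itself. With independent and identically distributed samples from an alphabet of size $k$, learning the distribution takes order $k$ samples, while estimating its entropy takes order $k/\log k$ \cite{VV,WY,JVHW}. The saving comes from precise information about how often rare symbols repeat. It is not clear that this information remains usable when the distribution changes during the collection of the data.

Mazzetto and Upfal \cite{MU} determined the minimax risk of density estimation under drift. For a distribution that moves at speed $\Delta$, the risk in total variation is $\Theta((k\Delta)^{1/3})$, which vanishes exactly when $\Delta=o(1/k)$. It is attained by the histogram of a window of recent samples. Their definition of drift bounds the distance from each past distribution to the current one, and we call it \emph{anchored} drift. They observe that their bounds are unchanged under the stronger assumption of \emph{stepwise} drift, which bounds the distance between consecutive distributions. They also suggest extending their method to other estimation problems.

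We show that the condition $\Delta=o(1/k)$ can be improved for entropy, and we find the exact extent of the improvement. Neither the optimality of a single window nor the equivalence of the two definitions carries over. Under stepwise drift with $k\Delta\le\log k$, the minimax absolute error is
\[
\Theta\left(\sqrt{\frac{k\Delta}{\log k}}+\Delta^{1/3}\log k\right).
\]
Under anchored drift with $(\log k)^{-1/2}\le k\Delta\le(\log\log k)^2$, it is
\[
\Theta\left(\frac{k\Delta}{(\log\log k)^2}\right).
\]
For instance, if $\Delta=\sqrt{\log k}/k$, then the entropy can be estimated with vanishing error under the first assumption but not under the second.

A simple example explains the difference. Under anchored drift, a distribution $\epsilon/\Delta$ steps in the past may place an additional mass $\epsilon$ on one symbol for a single step. We call this a \emph{spike}. It adds a Bernoulli variable to the count of that symbol, whereas the counts of rare symbols are ordinarily close to Poisson. Under stepwise drift, the same mass takes $\epsilon/\Delta$ steps to build up, and only a few symbols can receive it. We show that spikes on a vanishing fraction of the symbols remove most of the logarithmic saving, but not all of it.

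Our upper bounds write the entropy in terms of the expected number of distinct symbols in $t$ draws, and estimate this number with a different window for each $t$. Under anchored drift, we give each sample a weight inversely proportional to its age, which gains one factor $\log\log k$. A polynomial extrapolation gains the other. The main part of the paper is the matching lower bound. We perturb the past so that the law of all the counts of a symbol is essentially a polynomial of degree $O(\log\log k)$ in its current probability. It then suffices to match that many moments, in place of the usual $\log k$.

\subsection{Related Work}

Learning under drift was first analyzed for binary classification, where the optimal error for VC dimension $d$ has order $(d\Delta)^{1/3}$ \cite{BL,Long}. The closest work to ours is \cite{MU}, whose models we use. Our stepwise lower bound also uses its idea of drifting away from a common distribution during the last steps. Later algorithms choose the window from the data \cite{MU2,Maz}. These results concern the distribution or its linear functionals. We are not aware of earlier minimax bounds for entropy in either drift model.

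For identically distributed samples, the sample complexity $k/\log k$ is due to Valiant and Valiant \cite{VV}. The minimax rate was obtained by Wu and Yang \cite{WY} and by Jiao, Venkat, Han and Weissman \cite{JVHW}. We follow their use of priors with matching moments, and Proposition~\ref{prop:iid} is a version of their lower bound. The series that we use for the entropy appears in \cite{Zhang,CWJ}. Extrapolating the number of distinct symbols goes back to Good and Toulmin \cite{GT}, and Orlitsky, Suresh and Wu \cite{OSW} showed that it is possible over a logarithmic range.

Garg, Pabbaraju, Shiragur and Valiant \cite{GPSV} study the average of arbitrary non-identical distributions. They use point masses to show that one sample from each distribution does not permit sublinear testing. Our spikes are a weak form of this obstruction, since their size must decrease to zero near the current time. Canonne, Jain, Kamath and Li \cite{CJKL} quantify the effect of a total variation perturbation on testing when all samples have the same distribution.

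\subsection{Our Contributions}
\begin{enumerate}
\item We find the minimax risk of entropy estimation under stepwise drift (Section~\ref{sec:step}).
\item We prove that the histogram of a fixed window cannot attain this risk (Section~\ref{sec:window}).
\item We give an estimator that tolerates anchored drift $o((\log\log k)^2/k)$ (Section~\ref{sec:anch-upper}).
\item We prove that no estimator tolerates more (Section~\ref{sec:anch-lower}).
\end{enumerate}

\section{Preliminary}

Let $[k]=\{1,\dots,k\}$ with $k\ge2$, and let $\delta_j$ be the point mass at $j$. We index the samples by age. Thus $Y_1,\dots,Y_n$ are independent, $Y_s$ has distribution $Q_s$ on $[k]$, and $Y_1$ is the most recent sample. The current distribution is $P=Q_1$, and $p_j=P(j)$. Its entropy is $H(P)=-\sum_jp_j\log p_j$, with natural logarithms. For a family $\mathcal M$ of product distributions, the minimax risk is
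\[
R(\mathcal M)=\inf_{\hat H}\ \sup_{Q_1\times\dots\times Q_n\in\mathcal M}\E\bigl|\hat H(Y_1,\dots,Y_n)-H(P)\bigr|.
\]
The \emph{error} of an estimator always means its expected absolute error. Throughout, we write
\[
\Lambda=\log k,\qquad \ell=\log\log k .
\]
Implicit constants are absolute, $o(\cdot)$ refers to $k\to\infty$, and ``$k$ is large'' means that $k$ exceeds an absolute constant. For a discrete signed measure $\mu$, we write $\mu_+$ and $\mu_-$ for its positive and negative parts, and $\|\mu\|$ for the total mass of $|\mu|=\mu_++\mu_-$.

We use three standard tools.
\begin{itemize}
\item \emph{The Efron--Stein inequality} \cite{BLM}. If $f$ and $f_s$ are functions of the samples and $f_s$ does not depend on $Y_s$, then $\Var f\le\sum_s\E(f-f_s)^2$.
\item \emph{Poisson approximation} \cite{BH}. We have $\TV(\Bin(m,\sigma),\Poi(m\sigma))\le\sigma$.
\item \emph{Le Cam's method} \cite{Tsy}. Suppose that two priors on $\mathcal M$ induce laws of the samples within total variation distance $1/5$. Suppose also that they place $H(P)$, each with probability at least $9/10$, in two intervals at distance $g$ from each other. Then $R(\mathcal M)\ge g/10$.
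\end{itemize}
Four technical propositions are proved in the appendix.

\section{Distribution Drift}

\begin{definition}
Let $\Delta>0$. The product $Q_1\times\dots\times Q_n$ has \emph{anchored drift} $\Delta$ if
\[
\TV(Q_s,Q_1)\le(s-1)\Delta\qquad\text{for all }s\le n,
\]
and it has \emph{stepwise drift} $\Delta$ if
\[
\TV(Q_s,Q_{s+1})\le\Delta\qquad\text{for all }s<n.
\]
We denote the two families by $\mathcal A=\mathcal A_n(\Delta,k)$ and $\mathcal S=\mathcal S_n(\Delta,k)$, respectively.
\end{definition}

The first condition is Definition~3.1 of \cite{MU} for the regular drift sequence $((n-1)\Delta,\dots,\Delta,0)$. The second is the variant in the comment after that definition. The triangle inequality gives $\mathcal S\subseteq\mathcal A$. As in \cite{MU}, the estimator knows $k$ and $\Delta$. Our upper bounds use at most $40/\Delta$ samples, and our lower bounds hold for every $n$.

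\section{Entropy Estimation under Stepwise Drift}\label{sec:step}

\begin{theorem}\label{thm:step}
Let $k\Delta\le\log k$ and $n\ge40/\Delta$. Then
\[
R(\mathcal S)=\Theta\left(\sqrt{\frac{k\Delta}{\log k}}+\Delta^{1/3}\log k\right).
\]
If $k\Delta\le1/(4\log k)$, then $R(\mathcal A)$ has the same order.
\end{theorem}

The risk is nondecreasing in $\Delta$. Hence, for $k\to\infty$ and $n\ge40/\Delta$, we have $R(\mathcal S)\to0$ if and only if $\Delta=o((\log k)/k)$.

\subsection{Upper Bound}\label{sec:step-upper}

For integers $t\ge1$ and reals $u\ge0$, define
\[
U_t=\sum_{j\in[k]}\bigl(1-(1-p_j)^t\bigr),\qquad F_u=\sum_{j\in[k]}e^{-up_j}.
\]
The quantity $U_t$ is the expected number of distinct symbols in $t$ draws from $P$. Since $0\le e^{-tp}-(1-p)^t\le tp^2e^{-tp}\le p$, we have $|U_t-(k-F_t)|\le1$. Expanding $-\log p$ in powers of $1-p$ and summing by parts gives
\begin{equation}\label{eq:series}
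H(P)=\sum_{t\ge1}\frac{U_{t+1}-U_t}{t}=\sum_{t\ge2}\frac{U_t-1}{t(t-1)}.
\end{equation}
For $T\ge1$, the terms with $t>T$ sum to $O(k/T)$. We estimate the remaining terms separately. For small $t$, subsampling suffices.

\begin{proposition}\label{prop:small}
Let $\omega=\min\{1,k/t\}$ and $m=\max\{t,\lceil(\omega/\Delta^2)^{1/3}\rceil\}$. Over $\mathcal A$, the quantity $U_t$ can be estimated from $Y_1,\dots,Y_m$ with error at most $t^2\Delta+2t(\omega\Delta)^{1/3}$.
\end{proposition}
\begin{proof}
Let $f$ be the number of distinct symbols in $(Y_s)_{s\in I}$, averaged over all $I\subseteq[m]$ of size $t$. Each $Y_s$ can be coupled to a draw from $P$ so that they differ with probability at most $m\Delta$. Therefore $|\E f-U_t|\le tm\Delta$.

Let $f_s$ be the same average with $Y_s$ ignored. Then $0\le f-f_s\le t/m$. Moreover, $\sum_s(f-f_s)$ is the average number of symbols seen exactly once, which is at most $\min\{t,k\}=t\omega$. The Efron--Stein inequality gives $\Var f\le t^2\omega/m$. The error is at most $t(m\Delta+\sqrt{\omega/m})$, and the claim follows from the choice of $m$.
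\end{proof}

For larger $t$, we let the sample $Y_s$ stand for $z_s$ draws from $P$, where $z_s$ may exceed one. The two drift models allow different weights.

\begin{proposition}\label{prop:weights}
Let $k$ be large, $D=\lfloor\Lambda/10\rfloor$ and $1\le Z\le D$. Let $z_1,\dots,z_m\in[0,Z]$ have sum $u$. Assume one of the following:
\begin{enumerate}
\item[(a)] the drift is stepwise and $m\Delta\le40$;
\item[(b)] the drift is anchored and $z_s\le1/(2s\Delta)$ for every $s$.
\end{enumerate}
Then $F_u$ can be estimated from $Y_1,\dots,Y_m$ with error at most
\[
2\Delta\sum_{s\le m}sz_s+3k\exp\bigl(-\tfrac14\sqrt{D/Z}\bigr)+k^{2/3}.
\]
\end{proposition}
\begin{proof}
For $0\le\theta\le1/Z$, let
\[
\hat G(\theta)=\sum_{j\in[k]}\prod_{s\le m}\bigl(1-\theta z_s\mathbf 1_{\{Y_s=j\}}\bigr),
\qquad
G_j(\theta)=\prod_{s\le m}\bigl(1-\theta z_sQ_s(j)\bigr)\in[0,1].
\]
By independence, $\E\hat G(\theta)=\sum_jG_j(\theta)$. If $Y_s=j$, then ignoring $Y_s$ changes $\hat G(\theta)$ by
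\[
\theta z_s\prod_{s'\ne s:\,Y_{s'}=j}(1-\theta z_{s'}).
\]
For each $j$ these changes sum to at most one, since their sum is the probability of exactly one success in independent trials. Hence $\Var\hat G(\theta)\le k$.

Set $\eta=1/(DZ)$ and $N=\lceil D/\sqrt\eta\rceil$. Let $q(y)=\sum_{i=0}^Da_iy^i$ be the approximation of $y^N$ from Proposition~\ref{prop:poly}. We use the estimator
\[
\sum_{i=0}^Da_i\hat G(\theta_i),\qquad \theta_i=1-(1-\eta)^i\le1/Z.
\]
Its standard deviation is at most $3^D\sqrt k\le k^{0.61}$.

To bound the bias, call $j$ \emph{light} if $Zp_j\le1/2$ and $z_sQ_s(j)\le1$ for all $s$. At most $2Z$ symbols violate the first condition. In case (b), the first condition implies the second, because $Q_s(j)\le p_j+s\Delta$. In case (a),
\[
\sum_j\max_{s\le m}Q_s(j)\le1+\sum_{s<m}\TV(Q_s,Q_{s+1})\le41,
\]
so at most $41Z$ symbols violate the second condition. In both cases, the symbols that are not light contribute at most $43Z(3^D+1)$ to the bias.

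For a light symbol, let $\xi$ be a sum of independent Bernoulli variables with means $z_sQ_s(j)$. Then $G_j(\theta)=\E(1-\theta)^\xi$, and so $\sum_ia_iG_j(\theta_i)=\E q((1-\eta)^\xi)$. This differs from $\Pr(\xi=0)$ by at most
\[
2e^{-D^2/(2N)}+(1-\eta)^N\le3\exp\bigl(-\tfrac14\sqrt{D/Z}\bigr).
\]
Next, $\Pr(\xi=0)=\prod_s(1-z_sQ_s(j))$ differs from $\prod_s(1-z_sp_j)$ by at most $\sum_sz_s|Q_s(j)-p_j|$. These differences sum over $j$ to at most $2\Delta\sum_ssz_s$. Finally, the inequality $1-y\ge e^{-y-y^2}$ on $[0,1/2]$ gives
\[
0\le e^{-up_j}-\prod_s(1-z_sp_j)\le Zup_j^2e^{-up_j}\le Zp_j.
\]
The claim follows because $k^{0.61}+43Z(3^D+1)+Z\le k^{2/3}$ for large $k$.
\end{proof}

We now prove the upper bounds of Theorem~\ref{thm:step}. Let
\[
T=\sqrt{k\Lambda/\Delta},\qquad t_0=T/\Lambda.
\]
Then $t_0\Delta=k/T=\sqrt{k\Delta/\Lambda}\le1$ and $t_0\ge k/\Lambda$. For $t\le t_0$ we use Proposition~\ref{prop:small}, which needs at most $2/\Delta$ samples. The resulting error in \eqref{eq:series} is
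\[
O\Bigl(\sum_{2\le t\le t_0}\Bigl(\Delta+\frac{(\Delta\min\{1,k/t\})^{1/3}}{t}\Bigr)\Bigr)=O\bigl(k/T+\Delta^{1/3}\Lambda\bigr).
\]
If $k$ is bounded, we discard the other terms at a cost of $O(k/t_0)=O(k/T)$.

If $k$ is large and $t_0<t\le T$, we apply Proposition~\ref{prop:weights} with
\[
Z=D\sqrt{t/T}\ge1,\qquad m=\lceil t/Z\rceil,\qquad z_s=t/m.
\]
Here $t/Z\ge1$, so $m\le2t/Z\le2T/D\le40/\Delta$. Since $t/T\ge1/\Lambda$, we obtain an estimator of $U_t$ with error at most
\begin{equation}\label{eq:flat}
\frac{4\Delta t^2}{Z}+3k\exp\bigl(-\tfrac14(T/t)^{1/4}\bigr)+k^{2/3}+1=O\bigl(k(t/T)^{3/2}\bigr).
\end{equation}
These terms contribute $O(kT^{-3/2}\sum_{t\le T}t^{-1/2})=O(k/T)$ to the error in \eqref{eq:series}. Discarding the terms with $t>T$ proves the bound for $\mathcal S$.

The same weights satisfy condition (b) whenever $t\le1/(2\Delta)$, because $sz_s\le t$. If $k\Delta\le1/(4\Lambda)$, then $T\le1/(2\Delta)$, and the bound also holds for $\mathcal A$.

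\subsection{Lower Bound}\label{sec:step-lower}

We begin with the second term. Let $P^{(u)}$ spread mass $u$ uniformly over $[k-1]$ and give the rest to $k$. For $u\le1/3$, the derivative of $H(P^{(u)})$ is at least $\log(2(k-1))\ge\Lambda$. Let $g=\Delta^{1/3}/12$. We compare the constant sequence $P^{(1/4)}$ with the sequence $P^{(u_s)}$, where $u_s=1/4+(g-(s-1)\Delta)_+$. Both belong to $\mathcal S$. The Kullback--Leibler divergence of the second product from the first is at most $\frac{16}3g^2(g/\Delta+1)<0.05$. Pinsker's inequality and Le Cam's method give
\begin{equation}\label{eq:twopoint}
R(\mathcal S)=\Omega(\Delta^{1/3}\Lambda).
\end{equation}
This proves the lower bound if $k$ is bounded, and also if $\Delta\le k^{-3}$, since then $\sqrt{k\Delta}\le\Delta^{1/3}$.

The other lower bounds use a signed measure constructed in Proposition~\ref{prop:nu}. For each integer $L\ge2$, it is supported on a finite subset of $[0,L^2]$, it integrates every polynomial of degree at most $L$ to zero, and it satisfies
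\begin{equation}\label{eq:nu}
\nu(\{0\})=1,\qquad \int(1+v)\,d|\nu|\le C_1,\qquad \int v\log v\,d\nu\ge\frac13,
\end{equation}
where $C_1\ge1$ is an absolute constant. Given a scale $x$ and a vector $\mathbf v=(v_1,\dots,v_{k-1})$, set
\[
\sigma=x\sum_{j<k}v_j,\qquad P_{\mathbf v}(j)=xv_j\quad(j<k),\qquad P_{\mathbf v}(k)=1-\sigma.
\]
For later use, we allow each symbol to have a \emph{type} consisting of $v$ and possibly other coordinates.

\begin{proposition}\label{prop:sep}
Let $2\le L\le3\Lambda$ and $k^{-10}\le x\le1/(200C_1k)$. Let $\mu$ be a signed measure on types with $v$-marginal $\nu$ and $\int(1+v)\,d|\mu|\le2C_1$. Put $\pi_\pm=\mu_\pm/\|\mu_+\|$, and draw $k-1$ independent types from $\pi_+$ or from $\pi_-$. With probability $1-o(1)$, we have $\sigma\le2C_1kx\le1/100$, and $H(P_{\mathbf v})$ lies in a fixed interval that depends on the sign. The two intervals are at distance $\Omega(kx)$.
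\end{proposition}
\begin{proof}
We have $1\le\|\mu_+\|=\|\mu_-\|\le C_1$. The means of $v$ under $\pi_+$ and $\pi_-$ are equal and at most $C_1$. The means of $v\log v$ differ by at least $1/(3C_1)$. Since $v\le9\Lambda^2$, Chebyshev's inequality shows that $\sum_jv_j$ and $\sum_jv_j\log v_j$ are within $k^{2/3}$ of their expectations with probability $1-o(1)$. On this event, replacing both sums by their expectations in
\[
H(P_{\mathbf v})=-x\sum_{j<k}v_j\log v_j+\sigma\log(1/x)-(1-\sigma)\log(1-\sigma)
\]
changes its value by $O(xk^{2/3}\Lambda)=o(kx)$. The values obtained for the two signs differ by at least $(k-1)x/(3C_1)$.
\end{proof}

\begin{proposition}\label{prop:iid}
Let $k$ be large and $k/\Lambda\le r\le k^3$. Every estimator of $H(P)$ from $r$ independent draws from $P$ has error $\Omega(k/(r\Lambda))$ for some $P$ with $\TV(P,\delta_k)\le k/(r\Lambda)$.
\end{proposition}
\begin{proof}
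Apply Proposition~\ref{prop:sep} with $L=\lceil2\Lambda\rceil$, $\mu=\nu$ and $x=c/(r\Lambda)$, for a small constant $c$. Take $P=P_{\mathbf v}$ when its conclusion holds, and $P=\delta_k$ otherwise.

The counts of the symbols in $[k-1]$ are sufficient statistics, and their total is $\Bin(r,\sigma)$. Replacing this total by $\Poi(r\sigma)$ changes the law by at most $1/100$, and makes the counts independent $\Poi(rxv_j)$ variables. We have $rxL^2\le3cL$. By Proposition~\ref{prop:mix}, the two mixtures for one symbol are within $C_1e^{6ecL-L}\le C_1k^{-3/2}$. Thus the two laws of the samples are within $2/100+o(1)$, and Le Cam's method applies.
\end{proof}

To finish the proof of Theorem~\ref{thm:step}, let $k$ be large, $\Delta>k^{-3}$ and $r=\lceil t_0\rceil$. For $P$ as in Proposition~\ref{prop:iid}, define
\[
Q_s=\alpha_sP+(1-\alpha_s)\delta_k,\qquad \alpha_s=\bigl(1-(s-1)/r\bigr)_+.
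\]
Each step has size at most $k/(r^2\Lambda)\le\Delta$. The entire sequence of samples can be simulated from $r$ independent draws from $P$. Hence $R(\mathcal S)=\Omega(k/(r\Lambda))=\Omega(\sqrt{k\Delta/\Lambda})$.

\subsection{Connection to Window Estimators}\label{sec:window}

The estimator of \cite{MU} is the histogram of a window whose length is determined by the parameters. No processing of such a histogram gives a consistent estimate of the entropy unless $k\Delta\to0$.

\begin{proposition}
For every fixed $r\le n$, every function of the histogram of $Y_1,\dots,Y_r$ has worst-case error $\Omega(\min\{1,\sqrt{k\Delta}\})$ over $\mathcal S$.
\end{proposition}
\begin{proof}
By monotonicity and \eqref{eq:twopoint}, we may assume that $k$ is large and $k^{-3}<\Delta\le1/k$. Let $r_0=\lceil\sqrt{k/\Delta}/\Lambda\rceil$. If $r\le r_0$, apply Proposition~\ref{prop:iid} with $r_0$ draws to sequences that do not drift.

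If $r>r_0$, then $u=\sqrt{k\Delta}/\Lambda$ is at most $(r-1)\Delta$. Interpolate linearly from $\delta_k$ to $P^{(u)}$ across the window, and keep the distribution constant at greater ages. Reversing the interpolation does not change the law of the histogram, but it changes the current entropy by at least $u\log(k-1)=\Omega(\sqrt{k\Delta})$.
\end{proof}

\section{Entropy Estimation under Anchored Drift}

\begin{theorem}\label{thm:anch}
Let $k$ be large, $(\log k)^{-1/2}\le k\Delta\le(\log\log k)^2$ and $n\ge40/\Delta$. Then
\[
R(\mathcal A)=\Theta\left(\frac{k\Delta}{(\log\log k)^2}\right).
\]
\end{theorem}

By monotonicity, for $k\to\infty$ and $n\ge40/\Delta$, we have $R(\mathcal A)\to0$ if and only if $\Delta=o((\log\log k)^2/k)$.

\subsection{Upper Bound}\label{sec:anch-upper}

For $t\le1/(2\Delta)$, the estimators of Section~\ref{sec:step-upper} remain valid. They contribute an error
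\[
O\bigl(\sqrt{k\Delta/\Lambda}+\Delta^{1/3}\Lambda\bigr)=o(k\Delta/\ell^2)
\]
to \eqref{eq:series}. We extend the range of $t$ to $T'=\ell^2/\Delta$ in two steps.

First, choose the weights
\[
z_s=\frac1{2s\Delta}\quad\text{if }\Lambda^{-7/8}\le s\Delta\le\Lambda^{-3/4},\qquad z_s=0\quad\text{otherwise}.
\]
They satisfy condition (b) of Proposition~\ref{prop:weights} with $Z=\Lambda^{7/8}$. Moreover,
\[
\sum_sz_s=\frac{\ell/8+o(1)}{2\Delta}\ge\frac{\ell}{20\Delta},
\qquad
2\Delta\sum_ssz_s\le\frac{\Lambda^{-3/4}}{\Delta}\le k\Lambda^{-1/4}.
\]
By scaling the weights down, we obtain for every $0\le u\le\ell/(20\Delta)$ an estimator $\hat F_u$ of $F_u$ with error $O(k\Lambda^{-1/4})$.

Second, we give up part of this accuracy in exchange for a larger range. Let $1/(2\Delta)<t\le T'$, and set
\[
D'=\lfloor\ell/10\rfloor,\qquad N=\lceil2t\Delta\rceil\le4t\Delta,\qquad h=t/N\le1/(2\Delta).
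\]
Let $\sum_{i=0}^{D'}a_iy^i$ approximate $y^N$ as in Proposition~\ref{prop:poly}. Since $D'h\le\ell/(20\Delta)$, we can estimate $F_t$ by $\sum_ia_i\hat F_{ih}$. Apply the approximation at each $y=e^{-hp_j}$, and note that $3^{D'}\le\Lambda^{1/8}$. The error is at most
\[
O(k\Lambda^{-1/8})+2k\exp\left(-\frac{(D')^2}{8t\Delta}\right)=O\bigl(k(t/T')^{3/2}\bigr),
\]
where we used $t/T'\ge1/(2\ell^2)$ and $(D')^2/(t\Delta)=\Omega(T'/t)$. The same bound holds for the corresponding estimator of $U_t$. As after \eqref{eq:flat}, these terms contribute $O(k/T')$ to the error in \eqref{eq:series}, and so does discarding the terms with $t>T'$. This proves the upper bound.

\subsection{Lower Bound}\label{sec:anch-lower}

We first define an ideal experiment in which the symbols are independent, and construct two priors that it cannot distinguish. We then realize this experiment with one sample per step and anchored drift.

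\paragraph{Parameters and blocks.}
Let $L=\lceil200\ell\rceil$ and $x=c\Delta/\ell^2$, where $c>0$ is a sufficiently small absolute constant. These values satisfy the conditions of Proposition~\ref{prop:sep}. Let $r$ be the power of two with $1/2<r\Delta\le1$, so that $k/r\le2\ell^2$. Set
\[
B=\lceil10\log_2\Lambda\rceil,\qquad \eta_1=2^{-B},\qquad \eta_{i+1}=\eta_i^2,
\]
and let $J$ be the first index with $\eta_J\le k^{-1/10}$. For large $k$,
\[
B\le15\ell,\qquad 2\le J\le2\ell,\qquad \Lambda^{-10}/2\le\eta_1\le\Lambda^{-10},\qquad \eta_J>k^{-1/5}.
\]
We partition the ages $1,\dots,r$ into two kinds of blocks.
\begin{itemize}
\item For $b\in[B]$, the \emph{old block} $b$ is $(r2^{-b},r2^{1-b}]$. Its length is $n_b=r2^{-b}$.
\item For $i<J$, the \emph{recent block} $i$ is $(r\eta_{i+1},r\eta_i]$. The recent block $J$ is $(0,r\eta_J]$. The length $m_i$ of the recent block $i$ lies in $[r\eta_i/2,r\eta_i]$.
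\end{itemize}
All endpoints are integers. Anchored drift allows a distance $2^{-b}/2$ from $P$ throughout the old block $b$, and a distance $\eta_i^2/2$ throughout the recent block $i<J$. We call this the \emph{tolerance} of the block. Finally, let $\epsilon_b=2^{-b}/8$ and $\kappa=8rBx$. We choose $c$ small enough that
\begin{equation}\label{eq:small}
xL^2\le\Delta,\qquad \kappa L^2\le L/100.
\end{equation}

\paragraph{The ideal experiment.}
Each symbol $j<k$ has a type $(v,M,\lambda_1,\dots,\lambda_J)$, where $v\in[0,L^2]$, $M$ is a nonnegative integer, and $\lambda_i\in[0,1]$. The symbol has $M$ spikes. Each spike is assigned to a uniformly random old block $b$, where it \emph{succeeds} with probability $\epsilon_b$. We observe the following counts:
\begin{itemize}
\item in the old block $b$, a $\Poi(n_bxv)$ variable plus the number of successful spikes of the symbol in that block;
\item in the recent block $i$, a $\Poi(\lambda_i)$ variable.
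\end{itemize}
All random choices are independent given the types. We say that the symbol is \emph{reset} in the recent block $i$ if $\lambda_i\ne m_ixv$.

\begin{lemma}\label{lem:ideal}
There is a signed measure $\mu$ on types, satisfying the conditions of Proposition~\ref{prop:sep}, with the following properties. Under each of $\pi_+$ and $\pi_-$,
\begin{equation}\label{eq:rare}
\E M\le2C_1\Lambda^{-50},\qquad \Pr(\text{reset in block }i)\le2C_1\eta_i^{20}\quad(i\in[J]).
\end{equation}
The laws of the ideal experiment with independent types from $\pi_+$ and from $\pi_-$ are at total variation distance $o(1)$.
\end{lemma}
\begin{proof}
For each $v\in[0,L^2]$, we construct signed measures $\rho_0^v$ for $M$ and $\rho_i^v$ for $\lambda_i$. Each has total mass one and is close to a point mass.

\emph{Old blocks.} By Poisson thinning, $\Poi(\kappa v)$ additional spikes produce independent Poisson numbers of successes in the old blocks, with means $\kappa v\epsilon_b/B=n_bxv$. Thus all the old counts can be generated from the single variable
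\[
K=M+\Poi(\kappa v)
\]
by a rule that does not depend on the type. Define $\rho_0^v$ by the generating function
\[
\sum_{M\ge0}\rho_0^v(M)w^M=e^{-\kappa v(w-1)}\sum_{d\le L/2}\frac{(\kappa v(w-1))^d}{d!}.
\]
Setting $w=1$ shows that its total mass is one. The norm $\sum_Ma_Mw^M\mapsto\sum_M2^M|a_M|$ is submultiplicative and takes the value $3$ at $w-1$. By \eqref{eq:small}, $y=3\kappa v\le3L/100$, and therefore
\begin{equation}\label{eq:rho0}
\sum_{M\ge0}2^M|\rho_0^v(M)-\delta_0(M)|\le e^y\sum_{d>L/2}\frac{y^d}{d!}\le e^{(1+e)y-L/2}\le e^{-L/4}\le\Lambda^{-50}.
\end{equation}
If $M$ has the signed law $\rho_0^v$, then $K$ has generating function $\sum_{d\le L/2}(\kappa v(w-1))^d/d!$. Its signed law is a polynomial in $v$ of degree at most $L/2$.

\emph{Recent blocks.} Let $N=\lceil\Lambda\rceil$. Choose $\zeta_0,\dots,\zeta_N\in[0,1]$ to maximize $\prod_{a<a'}|\zeta_a-\zeta_{a'}|$, and let $\phi_0,\dots,\phi_N$ be the Lagrange polynomials for these points. Maximality gives $|\phi_a|\le1$ on $[0,1]$. Let $\bar\phi_a$ consist of the terms of $\phi_a$ of degree less than $40$. For $y=m_ixv$, which is at most $\eta_i$ by \eqref{eq:small}, define
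\[
\rho_i^v=\delta_y+\sum_{a=0}^N\bigl(\bar\phi_a(y)-\phi_a(y)\bigr)\delta_{\zeta_a}.
\]
Its total mass is one, since $\sum_a\phi_a=\sum_a\bar\phi_a=1$. Markov's polynomial inequality states that $\sup|\phi'|\le2N^2\sup|\phi|$ on $[0,1]$ for polynomials of degree at most $N$. Applying it $40$ times in Taylor's formula, and using $\eta_i\le\Lambda^{-10}$, we get
\begin{equation}\label{eq:rhoi}
\|\rho_i^v-\delta_y\|\le(N+1)(2N^2\eta_i)^{40}\le\eta_i^{20}.
\end{equation}
The signed measure $\delta_y-\sum_a\phi_a(y)\delta_{\zeta_a}$ integrates all polynomials of degree at most $N$ to zero. Proposition~\ref{prop:mix} gives
\begin{equation}\label{eq:polylaw}
\Bigl\|\int\Poi(\lambda)\,\rho_i^v(d\lambda)-\sum_a\bar\phi_a(m_ixv)\Poi(\zeta_a)\Bigr\|\le(N+2)\sum_{d>N}\frac{2^d}{d!}\le k^{-3}.
\end{equation}
Up to this error, the signed law of the count in the recent block $i$ is a polynomial in $v$ of degree less than $40$.

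\emph{The priors.} Define
\[
\mu(dv,dM,d\lambda_1,\dots,d\lambda_J)=\nu(dv)\,\rho_0^v(dM)\prod_{i=1}^J\rho_i^v(d\lambda_i).
\]
Its $v$-marginal is $\nu$. By \eqref{eq:rho0} and \eqref{eq:rhoi}, we have $\prod_{i=0}^J\|\rho_i^v\|\le2$, so $\int(1+v)\,d|\mu|\le2C_1$. Since $\pi_\pm\le|\mu|$, the same two bounds give \eqref{eq:rare}.

Consider the signed law that $\mu$ induces on $K$ and the $J$ recent counts. It is the integral against $\nu$ of a product of $J+1$ signed measures. Replacing each recent factor by its approximation in \eqref{eq:polylaw} changes this law by $O(Jk^{-3})$ in norm. The integrand is then a polynomial in $v$ of degree at most $L/2+40J\le L$, so its integral is zero. Hence the two laws of the counts of one symbol are within $O(Jk^{-3})$. Summing over the symbols completes the proof.
\end{proof}

It remains to produce exactly one sample per step. Poisson approximation in every block would cost $\sigma$ per block, which is too much because the number of blocks grows with $k$. We avoid this loss by slightly randomizing the total mass of $[k-1]$.

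\begin{lemma}\label{lem:real}
For each sign, there is a prior on $\mathcal A$ with the following properties. With probability $1-o(1)$, the current distribution is $P_{\mathbf v}$ and satisfies the conclusion of Proposition~\ref{prop:sep}. The samples are exchangeable within each block and equal $k$ at all ages greater than $r$. The law of their block counts on $[k-1]$ is within $1/100+o(1)$ of the law of the ideal experiment.
\end{lemma}
\begin{proof}
\emph{Construction.} Draw the types and assign the spikes to blocks as in the ideal experiment. Consider the following conditions:
\begin{enumerate}
\item[(i)] the conclusion of Proposition~\ref{prop:sep} holds;
\item[(ii)] there are at most $r\Lambda^{-40}$ spikes in total;
\item[(iii)] at most $r\eta_i^{10}$ symbols are reset in each recent block $i<J$, and none is reset in block $J$.
\end{enumerate}
They hold with probability $1-o(1)$. For (ii) and (iii), this follows from \eqref{eq:rare} and Markov's inequality, using $k/r\le2\ell^2$ and $k\eta_J^{20}\le1/k$. If one of them fails, we take $Q_s=\delta_k$ for all $s$.

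Otherwise, let $Q_s=P_{\mathbf v}$ in the recent block $J$, and $Q_s=\delta_k$ for $s>r$. Consider any other block. Its length $m$ is at least $k^{4/5}$. Let $\beta_j$ be the mean of the Poisson part of the count of symbol $j$ in this block, and let $\beta=\sum_{j<k}\beta_j$. Let $M^*$ be the number of spikes in the block and $\epsilon$ their success probability, with $M^*=\epsilon=0$ in a recent block. Condition (ii) gives $M^*/m\le2\Lambda^{-30}$.

Put $\bar A=\lfloor\epsilon M^*\rfloor$. Independently for each block, draw a unit-scale Gamma variable $\Gamma$ of shape $m-\bar A+1$. By Chebyshev's inequality, the following condition holds with probability $1-o(1)$:
\begin{enumerate}
\item[(iv)] in each of these $O(\ell)$ blocks, $|\Gamma-\E\Gamma|\le m^{2/3}$.
\end{enumerate}
If it fails, we again use the constant sequence $\delta_k$. If it holds, define
\[
Q(j)=\beta_j/\Gamma\quad(j<k),\qquad Q(k)=1-\beta/\Gamma.
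\]
Place the $M^*$ spikes at distinct ages of the block, uniformly at random. At the age of a spike of symbol $j$, let $Q_s=(1-\epsilon)Q+\epsilon\delta_j$. At the other ages, let $Q_s=Q$. The random placement gives exchangeability.

\emph{The drift constraint.} Conditions (ii) and (iv) imply
\[
|\Gamma/m-1|\le2\epsilon\Lambda^{-30}+2k^{-4/15}.
\]
The sum $\sum_{j<k}|\beta_j/m-xv_j|$ is zero in an old block. In a recent block $i<J$, it is at most $r\eta_i^{10}/m_i\le2\eta_i^9$ by (iii). Every tolerance is at least $k^{-1/5}/2$, so both quantities are an $o(1)$ fraction of the tolerance, uniformly over the blocks. Since $\sigma\le1/100$, it follows that $\beta\le m/50$, that $Q$ is a probability distribution, and that $\TV(Q,P_{\mathbf v})$ is an $o(1)$ fraction of the tolerance. A spike adds at most $\epsilon_b$, which is a quarter of the tolerance. For $s>r$, we have $\TV(\delta_k,P_{\mathbf v})=\sigma<r\Delta$. The product distribution therefore belongs to $\mathcal A$.

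\emph{The counts.} Fix types and block assignments that satisfy (i)--(iii), and consider a block other than the recent block $J$. We can generate its samples by first deciding which spikes succeed. Their number $A\sim\Bin(M^*,\epsilon)$ is independent of $\Gamma$. The other $m-A$ samples are independent draws from $Q$. The number of these draws that fall in $[k-1]$ is
\[
\Bin\bigl(m-A,\min\{1,\beta/\Gamma\}\bigr),
\]
and their symbols are independent with probabilities proportional to $\beta_j$. At a total cost of $o(1)$, we use this description whether or not (iv) holds.

Conditionally on the successes, replace the shape of $\Gamma$ by $m-A+1$. Both shapes are at least $m/2$. By Proposition~\ref{prop:gamma}, this changes the law by at most
\[
\frac{\E|A-\bar A|}{\sqrt m}\le\frac{\sqrt{M^*}+1}{\sqrt m}=O(\Lambda^{-15}).
\]
By the same proposition, the binomial variable now has the conditional law of $\min\{m-A,\Poi(\beta)\}$. Since $\beta\le m/50$, Chebyshev's inequality shows that removing the minimum costs $O(1/m)$. We are left with independent $\Poi(\beta_j)$ counts that are independent of the successes, exactly as in the ideal experiment. The total cost over the $O(\ell)$ blocks is $o(1)$.

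In the recent block $J$ no symbol is reset, and one Poisson approximation costs at most $\sigma\le1/100$.
\end{proof}

By exchangeability, the samples can be generated from the block counts by the same rule under both priors. Lemmas~\ref{lem:ideal} and~\ref{lem:real} therefore show that the two laws of the samples are within $2/100+o(1)$. By Proposition~\ref{prop:sep}, the current entropies are separated by $\Omega(kx)$ with probability $1-o(1)$. Le Cam's method gives
\[
R(\mathcal A)=\Omega(kx)=\Omega\bigl(k\Delta/\ell^2\bigr),
\]
which completes the proof of Theorem~\ref{thm:anch}.

\section{Conclusion and Open Questions}

Estimating the entropy in place of the distribution increases the tolerable drift by a factor of order $\log k$ in the stepwise model, and of order $(\log\log k)^2$ in the anchored model. Neither factor can be improved, and neither is available from the histogram of a fixed window. The separation is asymptotic, and we have not optimized the constants.

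Our theorems do not give the order of the anchored risk in the range $1/(4\log k)<k\Delta<(\log k)^{-1/2}$, in which the two models begin to differ. It also remains open to find the risk for an arbitrary regular drift sequence, and to attain our bounds without knowing $\Delta$ or which of the two models holds.

\appendix
\section{Technical Propositions}

The first approximation is due to Newman and Rivlin \cite{NR}. We recall the proof given in \cite{SV} in order to bound the coefficients.

\begin{proposition}\label{prop:poly}
For integers $N,D\ge1$, there is a polynomial $q(y)=\sum_{i=0}^Da_iy^i$ with $\sum_i|a_i|\le3^D$ and $|q(y)-y^N|\le2e^{-D^2/(2N)}$ on $[0,1]$.
\end{proposition}
\begin{proof}
Let $S$ be a sum of $N$ independent uniform signs, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. For $y=\cos\varphi$, we have $y^N=\E\cos(S\varphi)=\E\mathsf T_{|S|}(y)$. Take $q=\E[\mathsf T_{|S|}\mathbf 1_{\{|S|\le D\}}]$. Hoeffding's inequality bounds the approximation error. The recurrence $\mathsf T_{d+1}=2y\mathsf T_d-\mathsf T_{d-1}$ shows that the absolute values of the coefficients of $\mathsf T_d$ sum to at most $3^d$.
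\end{proof}

\begin{proposition}\label{prop:nu}
For every integer $L\ge2$, there is a finitely supported signed measure $\nu$ on $[0,L^2]$ that integrates all polynomials of degree at most $L$ to zero and satisfies \eqref{eq:nu}.
\end{proposition}
\begin{proof}
Let $\mathcal N=\{2,3\}\cup\{i^2:i\in[L]\}$, and define
\[
\nu=\delta_0-\sum_{a\in\mathcal N}w_a\delta_a,\qquad w_a=\prod_{b\in\mathcal N\setminus\{a\}}\frac{b}{b-a}.
\]
The statement about polynomials is Lagrange's interpolation formula at zero. For $a=i^2$,
\[
|w_a|=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\cdot\frac{6}{|(i^2-2)(i^2-3)|}=O(i^{-4}).
\]
For $a\in\{2,3\}$, the weight is bounded uniformly in $L$, since $\prod_{j\ge1}|1-a/j^2|^{-1}$ converges. Thus $\int(1+v)\,d|\nu|=O(1)$.

For $u>0$, partial fractions give
\[
\int\frac{u}{u+v}\,\nu(dv)=\prod_{a\in\mathcal N}\frac{a}{a+u}\ge e^{-3u},
\]
where we used $\sum_{a\in\mathcal N}1/a<3$. We also have
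\[
\int_0^W\frac{u}{u+v}\,du=W-v\log W-v\log(1+v/W)+v\log v.
\]
The first two terms integrate to zero against $\nu$, and the third tends to zero as $W\to\infty$. Hence $\int v\log v\,d\nu\ge\int_0^\infty e^{-3u}\,du=1/3$.
\end{proof}

The last two propositions are standard.

\begin{proposition}\label{prop:mix}
If a discrete signed measure $\rho$ on $[0,y]$ integrates all polynomials of degree at most $N$ to zero, then
\[
\Bigl\|\int\Poi(\lambda)\,\rho(d\lambda)\Bigr\|\le\|\rho\|\sum_{d>N}\frac{(2y)^d}{d!}\le\|\rho\|\,e^{2ey-N}.
\]
\end{proposition}
\begin{proof}
The generating function of $\Poi(\lambda)$ is $\sum_d\lambda^d(w-1)^d/d!$. The terms with $d\le N$ integrate to zero, and the absolute values of the coefficients of $(w-1)^d$ sum to $2^d$. For the second inequality, multiply each term by $e^{d-N}\ge1$.
\end{proof}

\begin{proposition}\label{prop:gamma}
Let $\Gamma_a$ be a unit-scale Gamma variable of integer shape $a\ge1$. The laws of $\Gamma_a$ and $\Gamma_{a+1}$ are within total variation distance $1/(2\sqrt a)$. For $\beta\ge0$, the mixture $\Bin(a,\min\{1,\beta/\Gamma_{a+1}\})$ is the law of $\min\{a,\Poi(\beta)\}$.
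\end{proposition}
\begin{proof}
The ratio of the two densities at $y$ is $y/a$, so the distance is $\frac12\E|\Gamma_a/a-1|\le1/(2\sqrt a)$. For the second claim, take $\Gamma_{a+1}$ to be arrival number $a+1$ of a unit-rate Poisson process. Given this time, the first $a$ arrivals are distributed as $a$ independent uniform points of $[0,\Gamma_{a+1}]$. Both laws describe the number of these arrivals in $[0,\beta]$.
\end{proof}

\end{document}
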